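# Bit Error Probability versus Parity-Check Density for Linear Encoders: A Linear Fano Inequality for Symmetric Channels with Finite LLR Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower bound of Sason and Wiechman on the bit error probability of LDPC codes passes from conditional entropy to bit errors through Fano's inequality. We show that this step loses a logarithmic factor when the encoder is linear. Consider a memoryless binary-input output-symmetric channel whose log-likelihood ratio, restricted to its finite values, has a finite second moment. This includes every such channel with finitely many outputs. We prove that the conditional entropy of the message is at most a constant times the expected number of information-bit errors, where the constant depends only on the channel. With the best such constant, the resulting bound is asymptotically exact under optimal decoding, as the rate decreases to capacity and an integer limit on the average right degree grows. For the binary symmetric channel, we show that this constant is asymptotic to $\ln(1/p)$ as the crossover probability $p$ tends to zero. The inequality also covers parallel channels and punctured codes.

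## 1 Introduction

The sparseness that makes low-density parity-check (LDPC) codes cheap to decode also limits their performance, even under optimal decoding. For memoryless binary-input output-symmetric (MBIOS) channels, this limitation is usually proved in two steps. First, the conditional entropy of the codeword given the channel output is bounded from below. Then Fano's inequality converts the result into a bound on the bit error probability.

The first step originates with Gallager [3]. It was extended to MBIOS channels by Burshtein *et al.* [4], and applied to the parity-check density by Sason and Urbanke [5]. In [1], [2], Sason and Wiechman removed the two-level quantization of the log-likelihood ratio (LLR) on which these extensions relied. Their result is as follows.

Throughout, entropies are in nats, rates and capacities are in bits, and $h$ is the binary entropy function. Let $\ell$ be the LLR given the input $0$, and let $g_m=\mathbb E\tanh^{2m}(\ell/2)$. Consider a binary linear code of length $n$ and rate $R$ on a channel of capacity $C$. Let $\Gamma$ be the right degree distribution, from the node perspective, of a full-rank parity-check matrix. By [1, Theorem 2.1],

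$$\frac{H(\mathbf X|\mathbf Y)}{n}\ge (R-C)\ln 2+(1-R)\sum_{m\ge1}\frac{\Gamma(g_m)}{2m(2m-1)}. \tag{1}$$

If $P_{\rm b}$ is the average error probability of the information bits, Fano's inequality reads

$$\frac{H(\mathbf X|\mathbf Y)}{n}\le R\,h(P_{\rm b}). \tag{2}$$

Together, (1) and (2) give [1, Corollary 2.2]. Inequality (2) uses no structure of the encoder, which suggests two questions.

*Question 1: Can $h(P_{\rm b})$ in (2) be replaced by a constant multiple of $P_{\rm b}$ when the encoder is linear?*

*Question 2: How small can the bit error probability be, as a function of the rate and the average right degree?*

For unrestricted encoders, the bound $h(P_{\rm b})\ge(1-C/R)\ln2$ is attained by lossy compression followed by channel coding (see, e.g., [7]). Ancheta [8] showed that linear lossy compression of unbiased bits cannot beat time sharing, and Massey [9] asked whether the same holds for biased bits. For the binary erasure channel (BEC), a rank argument gives $P_{\rm b}\ge\frac12(1-C/R)$ for linear encoders; see Roozbehani and Polyanskiy [10, Proposition 3].

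In [11], Wu answered Massey's question. Applied to syndromes, his result gives a bound of linear order on the binary symmetric channel (BSC) for the errors counted over all $n$ *code* bits. It does not bound $P_{\rm b}$, because one wrong information bit can account for arbitrarily many wrong code bits. We know of no published bound of linear order for the information bits beyond the erasure case.

In this paper we answer Question 1 affirmatively under a second-moment condition on the LLR. Under the same condition, we answer Question 2 asymptotically, at and just above capacity, in terms of the best constant in Question 1.

The proof compares two estimates of how sensitive the posterior distribution is to the noise. An information bit with error probability $\delta$ has sensitivity at least of order $\ln(1/\delta)$ times its conditional entropy, up to a lower-order term. On the other hand, if the information bits are revealed successively, their total sensitivity is controlled by the number of code-bit errors. That number is at most of order $\sum\delta\ln(1/\delta)$, so the two logarithms cancel.

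The first estimate follows the logarithmic Sobolev approach of Rossignol [13] and of Falik and Samorodnitsky [14] to Talagrand's threshold inequality [12]. The link between sensitivity and code-bit errors is in the spirit of GEXIT analysis [15].

Sections 2 and 3 state the results. Section 4 proves the inequality, and Section 5 constructs codes that attain it.

## 2 Results for an MBIOS Channel

A linear encoder maps a uniformly distributed $\mathbf U\in\mathbb F_2^k$ to $\mathbf X=\mathbf UG$. Let $\delta_i$ be the error probability of $U_i$ under bit-MAP decoding, and let $P_{\rm b}=\frac1k\sum_i\delta_i$. Lower bounds on $P_{\rm b}$ therefore apply to every decoder.

For an MBIOS channel $W$ with $0<C<1$, define

$$\kappa=\kappa(W)=\sup\frac{H(\mathbf U|\mathbf Y)}{\sum_i\delta_i},$$

where the supremum is over full-row-rank matrices $G$ of all sizes. We call $W$ *admissible* if $\mathbb E[\ell^2;\ \ell<\infty]<\infty$. All finite-output MBIOS channels are admissible, and so is the binary-input AWGN channel.

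*Theorem 2.1:* If $W$ is admissible, then $\kappa<\infty$. If all finite values of the LLR lie in $[-T,T]$, then

$$\kappa\le T+c_0\ln(2+T), \tag{3}$$

where $c_0$ is an absolute constant.

The leading term of (3) cannot be reduced. On the BSC with crossover probability $p<\frac12$ and $T=\ln\frac{1-p}{p}$, uncoded transmission gives

$$\kappa\ge \frac{h(p)}{p}=T+\frac1p\ln\frac1{1-p}\ge T+1. \tag{4}$$

Using Theorem 2.1 in place of (2) gives the following.

*Corollary 2.1:* Let a binary linear code of rate $R$ be linearly encoded and transmitted over an admissible channel. For every full-rank parity-check matrix of the code,

$$\kappa P_{\rm b}\ge\Big(1-\frac CR\Big)\ln2+\frac{1-R}{R}\sum_{m\ge1}\frac{\Gamma(g_m)}{2m(2m-1)}.$$

The next theorem shows that no further first-order improvement is possible. Let $P^*(R,d)$ be the infimum of $P_{\rm b}$ over all linearly encoded binary linear codes that have rate at least $R$ and a full-rank parity-check matrix of average right degree at most $d$. The length is unrestricted. Let $P^*(R)$ be the infimum without the degree constraint, and put

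$$\Psi_d=\sum_{m\ge1}\frac{g_m^d}{2m(2m-1)}.$$

For the BEC, all the $g_m$ are equal. For every other channel, $g_m\le g_2<g_1$ when $m\ge2$. Hence $\Psi_d\sim\psi g_1^d$ as $d\to\infty$, where $\psi=\ln2$ for the BEC and $\psi=\frac12$ otherwise.

*Theorem 2.2:* Fix an admissible channel with $0<C<1$. Let $d\to\infty$ through the integers and let $R\to C$ with $R\ge C$, at any relative speed. Then

$$P^*(R,d)=(1+o(1))\,\frac{(R-C)\ln2+(1-R)\Psi_d}{\kappa R}.$$

Also, $P^*(R)=(1+o(1))\frac{\ln2}{\kappa}\big(1-\frac CR\big)$ as $R\downarrow C$.

For example, the least bit error probability at $R=C$ has order $g_1^d$. The lower bound obtained from (1) and (2) has order $g_1^d/d$.

For the BSC, the answer is explicit over the whole range of rates above capacity.

*Corollary 2.2:* On the BSC with $T=\ln\frac{1-p}{p}>0$, every $R\in(C,1]$ satisfies

$$\frac{\ln2}{T+c_0\ln(2+T)}\le\frac{P^*(R)}{1-C/R}\le\frac{\ln2}{T+1}.$$

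*Proof:* The lower bound follows from Corollary 2.1 and (3). For the upper bound, send uncoded bits on a fraction $\frac{R-C}{1-C}$ of the channel uses, and use a capacity-achieving linear code on the rest. This gives $P_{\rm b}\to\frac{p\ln2}{h(p)}(1-C/R)$, and (4) applies. ∎

The two sides differ by a bounded factor for all $p$, and their ratio tends to $1$ as $p\to0$. In that limit, time sharing is therefore asymptotically optimal among linear encoders, uniformly in the rate.

**Numerical Results:** The proof of (3) gives the very large value $c_0=40000$. For moderate $T$, Section 4.5 gives a better bound for the BSC:

$$\kappa\le3.4+\frac{T^2}{\tanh(T/2)}\left(1+\frac{T}{2\ln\cosh(T/2)}\right). \tag{5}$$

At $p=0.11$, where $C\approx\frac12$, (4) and (5) give $3.1<\kappa<22$. The linear inequality is then stronger than (2) whenever $P_{\rm b}\le5\cdot10^{-10}$.

We do not determine $\kappa$ exactly for a fixed BSC. We also do not know whether the second-moment condition can be dropped.

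## 3 Parallel Channels and Punctured Codes

An MBIOS channel is equivalent to the following mechanism. A reliability $t=|\ell|\in[0,\infty]$ is drawn independently of the input and given to the receiver. The input is then sent over a BSC with crossover probability $\sigma(-t)$, where $\sigma(s)=1/(1+e^{-s})$.

For an admissible channel, define

$$\chi(W)=\frac{\mathbb E\,\ell^2}{(1-g_1)\ln(1/B)},\qquad B=\mathbb E\,e^{-\ell/2},$$

where $\mathbb E\,\ell^2$, $g_1$ and $B$ are all computed conditionally on $0<|\ell|<\infty$. If that event has probability zero, set $\chi(W)=0$. In either case, $\chi(W)$ is finite.

*Theorem 3.1:* Let $G$ be a binary $k\times n$ matrix of any rank, and let $\mathbf U$ be uniform. Suppose that the bits of $\mathbf UG$ are sent over independent MBIOS channels $W_1,\dots,W_n$. Then

$$H(\mathbf U|\mathbf Y)\le K\sum_{i=1}^k\delta_i$$

in each of the following cases:

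(a) All the channels are admissible, and $K=4+800\max_j\chi(W_j)$.

(b) All finite LLR values lie in $[-T,T]$, and $K=T+c_0\ln(2+T)$.

Theorem 2.1 is the case of identical channels. Puncturing a code bit amounts to setting its reliability to zero, so neither random nor intentional puncturing increases $K$. For linear encoders and admissible channels, Theorem 3.1 can thus replace Fano's inequality in the bounds of [6] for parallel channels and punctured codes.

## 4 Proof of the Linear Fano Inequality

### 4.1 Reduction and notation

In case (a), condition on which reliabilities are zero and which are infinite. In case (b), condition on all the reliabilities. In both cases, condition also on the code bits received with infinite reliability.

Both $H(\mathbf U|\mathbf Y)$ and $\delta_i$ are averages of their conditional versions. After the conditioning, $\mathbf U$ is uniform on a coset of a subspace $V\subseteq\mathbb F_2^k$. By channel symmetry we may take this coset to be $V$ itself. We delete the channels of zero or infinite reliability, and the coordinates on which $V$ vanishes.

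It now suffices to treat $\mathbf U$ uniform on $V$, with all reliabilities finite and positive. In case (b), channel $j$ is a BSC of reliability $t_j\le T$. Order the information bits so that

$$0<\delta_1\le\delta_2\le\dots\le\delta_k\le\tfrac12 .$$

Let $\ell_j$ be the LLR of $Y_j$ multiplied by $(-1)^{X_j}$. These variables are independent of each other and of $\mathbf U$. Put $B_j=\mathbb E e^{-\ell_j/2}$, and define

$$V_i=\{u\in V:u_1=\dots=u_{i-1}=0\},\qquad w(u)=\exp\Big(-\sum_{j:(uG)_j=1}\ell_j\Big).$$

For a set, $w$ denotes the sum over its elements. Given $(\mathbf Y,U_{<i})$, the posterior probability of the message $\mathbf U+u$ is $w(u)/w(V_i)$ for $u\in V_i$.

If $V_{i+1}=V_i$, then $U_i$ is determined by $U_{<i}$. Such indices are omitted from all sums involving the quantities $L_i$, $F_i$ and $J_{ij}$ below. For the other indices, let

$$L_i=\ln\frac{w(V_{i+1})}{w(V_i\setminus V_{i+1})}.$$

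Then $\sigma(-L_i)$ is the posterior probability of the wrong value of $U_i$, and the chain rule gives

$$H(\mathbf U|\mathbf Y)=\sum_i\mathbb E\ln(1+e^{-L_i}). \tag{6}$$

Let $q_i$ be the smaller of the two posterior probabilities of $U_i$ given $(\mathbf Y,U_{<i})$. Then $\mathbb Eq_i\le\delta_i$. Conditionally on $(\mathbf Y,U_{<i})$, the variable $L_i$ equals $\ln\frac{1-q_i}{q_i}$ with probability $1-q_i$, and the negative of this value with probability $q_i$. Since $h(x)\le x\ln(e/x)$, it follows that

$$\Pr(L_i\le0)\le2\delta_i,\qquad \mathbb E[e^{-L_i};L_i>0]\le\delta_i,\qquad \mathbb E\ln(1+e^{-L_i})\le\delta_i\ln\frac e{\delta_i}, \tag{7}$$

and

$$\mathbb E\,\sigma(-L_i-s)\le(1+e^{-s})\delta_i\qquad(s\ge0). \tag{8}$$

For a positive function $F$ of $(\ell_1,\dots,\ell_n)$, write $\operatorname{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\,\ln\mathbb EF$. Let $\operatorname{Ent}_j$ be the same functional with respect to $\ell_j$ alone. We use three standard facts [16, Chapter 4]:

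- $\operatorname{Ent}(F)\ge\mathbb E[Fg]$ whenever $\mathbb Ee^g\le1$.
- $\operatorname{Ent}(F)\le\sum_j\mathbb E\operatorname{Ent}_j(F)$.
- $\mathbb E\operatorname{Ent}_j(F)\le\mathbb E\,\Phi(F,F')$ for every positive $F'$ that does not depend on $\ell_j$, where $\Phi(x,y)=x\ln(x/y)-x+y$.

Since $\Phi(x,y)=\int_y^x\ln(z/y)\,dz$, we have $\Phi(x,y)\le|x-y|\,|\ln(x/y)|$. Also, $\Phi(x,y)\le y-x$ when $x\le y$.

### 4.2 Four lemmas

The code-bit errors that remain after $U_{<r}$ is revealed are measured by

$$\beta_{rj}=2\,\mathbb E\operatorname{Var}(X_j|\mathbf Y,U_{<r}).$$

*Lemma 4.1:* For every $r$,

$$\sum_j\beta_{rj}\ln\frac1{B_j}\le2\sum_{i\ge r}\delta_i\ln\frac e{\delta_i}.$$

*Proof:* Draw $\mathbf U'$ from the posterior given $(\mathbf Y,U_{<r})$, conditionally independently of $\mathbf U$, and let $\Delta=\mathbf U+\mathbf U'$. Then $\Pr((\Delta G)_j=1)=\beta_{rj}$. Moreover, $\Delta_i=0$ for $i<r$, and $\Pr(\Delta_i=1)\le2\delta_i$ for $i\ge r$. Hence $H(\Delta)$ is at most the right side of the claim.

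The integrable variable $\ln w(\Delta)$ is the log-likelihood ratio of $\mathbf U'$ against $\mathbf U$. Exchanging these two messages preserves the joint law and changes its sign. Therefore $\mathbb E\ln w(\Delta)=0$.

Put $b(u)=\mathbb E\sqrt{w(u)}=\prod_{j:(uG)_j=1}B_j$. Let $P(\cdot)$ be the law of $\Delta$, and let $P(\cdot|\boldsymbol\ell)$ be its conditional law given $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$. By Jensen's inequality,

$$\mathbb E\ln\frac{\sqrt{w(\Delta)}\,P(\Delta)}{b(\Delta)\,P(\Delta|\boldsymbol\ell)}\le\ln\sum_uP(u)\frac{\mathbb E\sqrt{w(u)}}{b(u)}=0 .$$

Thus $\sum_j\beta_{rj}\ln(1/B_j)=-\mathbb E\ln b(\Delta)\le I(\Delta;\boldsymbol\ell)\le H(\Delta)$. ∎

The next lemma is where the logarithms cancel.

*Lemma 4.2:* Let $F_i$ be functions of $\boldsymbol\ell$ with $0<F_i\le\alpha\ln(1+e^{-L_i})$. Suppose that, for all $r$ and $j$,

$$\sum_{i\ge r}\mathbb E\operatorname{Ent}_j(F_i)\le A\,\beta_{rj}\ln\frac1{B_j}. \tag{9}$$

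Then $\sum_i\mathbb EF_i\le(3.4\,\alpha+2A)\sum_i\delta_i$.

*Proof:* Let $e^g$ equal $\frac1{4\delta_i}$ on $\{L_i\le0\}$ and $\frac12$ elsewhere. By (7), $\mathbb Ee^g\le1$. Also, $g\ge\ln(e/\delta_i)\mathbf 1\{L_i\le0\}-\ln(4e)$. Therefore

$$\ln(e/\delta_i)\,\mathbb E[F_i;L_i\le0]\le\operatorname{Ent}(F_i)+\ln(4e)\,\mathbb EF_i .$$

By (7), $\mathbb EF_i\le\alpha\delta_i\ln(e/\delta_i)$ and $\mathbb E[F_i;L_i>0]\le\alpha\delta_i$. Since $1+\ln(4e)<3.4$, we obtain

$$\mathbb EF_i\le3.4\,\alpha\delta_i+a_i\operatorname{Ent}(F_i),\qquad a_i=\frac1{\ln(e/\delta_i)}.$$

By (9) and Lemma 4.1, $\sum_{i\ge r}\operatorname{Ent}(F_i)\le2A\sum_{i\ge r}\delta_i/a_i$ for every $r$. Our ordering makes $a_i$ nondecreasing. Set $a_0=0$, multiply the $r$-th inequality by $a_r-a_{r-1}$, and sum over $r$. This gives $\sum_ia_i\operatorname{Ent}(F_i)\le2A\sum_i\delta_i$. ∎

It remains to verify (9). Fix $j$, and write $L_i(s)$ for $L_i$ with $\ell_j$ replaced by the real number $s$. At this value of $\ell_j$, let $m_0$ and $m_1$ be the fractions of the weights of $V_{i+1}$ and of $V_i\setminus V_{i+1}$, respectively, that lie on $\{(uG)_j=1\}$. Then

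$$L_i(s+y)-L_i(s)=\ln\frac{1-m_0+m_0e^{-y}}{1-m_1+m_1e^{-y}}. \tag{10}$$

In particular, $L_i'(s)=m_1-m_0\in[-1,1]$, and $L_i(\cdot)$ is either constant or strictly monotone. Define

$$J_{ij}(s)=\mathbb E\big[\sigma(-L_i(s))\,L_i'(s)^2\big],\qquad \nu_t=\sigma(t)\sigma(-t).$$

Let $v_{rj}(t)$ be the value of $\mathbb E\operatorname{Var}(X_j|\mathbf Y,U_{<r})$ when channel $j$ is replaced by a BSC of reliability $t\ge0$. Thus $\beta_{rj}=2\,\mathbb E\,v_{rj}(|\ell_j|)$.

*Lemma 4.3:* For $t\ge0$,

$$\sum_{i\ge r}\big[\sigma(t)J_{ij}(t)+\sigma(-t)J_{ij}(-t)\big]=2v_{rj}(t).$$

Moreover, $v_{rj}(t)$ is nonincreasing in $t$, and $v_{rj}(t)/\nu_t$ is nondecreasing in $t$.

*Proof:* Make the stated replacement, so that $\ell_j=\pm t$ with probabilities $\sigma(\pm t)$. The martingale $\mathbb E[X_j|\mathbf Y,U_{<i}]$, for $i=r,\dots,k+1$, ends at $X_j$. Its increment at step $i$ has conditional variance $q_i(1-q_i)(m_1-m_0)^2$.

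The factor $(m_1-m_0)^2$ is a function of $(\mathbf Y,U_{<i})$, and the conditional mean of $\sigma(-L_i)$ is $2q_i(1-q_i)$. The identity therefore follows from the orthogonality of the increments.

Let $\pi$ be the posterior probability of $X_j=1$ given $U_{<r}$ and all outputs other than $Y_j$. Bayes' rule gives

$$v_{rj}(t)=\mathbb E\,\frac{\pi(1-\pi)\,\nu_t}{\pi(1-\pi)+(1-2\pi)^2\nu_t}.$$

Both monotonicity claims follow, since $\nu_t$ decreases in $t$. ∎

*Lemma 4.4:* Let $L=L_i(\cdot)$, let $I$ be a compact interval, and let $D=\int_I|L'|\,ds$. If $\omega>0$ and $|(\ln\omega)'|\le1$, then

$$\min(1,D)\int_I\omega(L)|L'|\,ds\le100\int_I\omega(L)L'^2\,ds, \tag{11}$$

$$D\int_I\omega(L)|L'|\,ds\le100\,|I|\int_I\omega(L)L'^2\,ds. \tag{12}$$

*Proof:* We may assume $D>0$. Suppose that $L$ takes values at distance at least $a>0$ on both sides of $L(s)$, and put $\mu=|L'(s)|$. If $m_1>m_0$, letting $y\to\pm\infty$ in (10) gives

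$$a\le\ln\frac{1-m_0}{1-m_1}\le\frac\mu{1-m_1},\qquad a\le\ln\frac{m_1}{m_0}\le\frac\mu{m_0},$$

where division by zero gives $+\infty$. Hence $a(1-\mu)\le2\mu$, that is, $\mu\ge a/(2+a)$. The case $m_1<m_0$ is symmetric.

Cut $L(I)$ into $\lceil D\rceil$ pieces of equal length $\theta$, so that $\frac12\min(1,D)\le\theta\le1$. On the middle half of each piece we may take $a=\theta/4$, which gives $\mu\ge\theta/9$. On each piece, $\omega$ varies by a factor of at most $e$. Changing variables to $l=L(s)$ yields

$$\int_I\omega(L)L'^2\,ds\ge\frac{\theta}{18e}\int_I\omega(L)|L'|\,ds .$$

This proves (11), since $36e<100$.

Note that $D\le|I|$. If $|I|\ge1$, then $D\le|I|\min(1,D)$, and (12) follows from (11). If $|I|<1$, then $\omega(L)$ varies by a factor of at most $e$ on $I$, and (12) follows from $D^2\le|I|\int_IL'^2\,ds$. ∎

### 4.3 Proof of Theorem 3.1(a)

Take $F_i=f(L_i)$ with $f(l)=\ln(1+e^{-l})$. Then $|f'(l)|=\sigma(-l)\le f(l)$.

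Compare $F_i$ with $f(L_i(0))$, which does not depend on $\ell_j$. Let $I$ be the interval between $0$ and $\ell_j$. The first bound on $\Phi$ and (12), with $\omega(l)=\sigma(-l)$, give

$$\mathbb E\operatorname{Ent}_j(F_i)\le100\,\mathbb E\Big[|\ell_j|\int_IJ_{ij}(s)\,ds\Big].$$

For $s\in I$, Lemma 4.3 gives

$$\sum_{i\ge r}J_{ij}(s)\le\frac{2v_{rj}(0)}{\sigma(s)}\le4\max(1,e^{-\ell_j})\,v_{rj}(0).$$

By channel symmetry, $\mathbb E[\ell_j^2\max(1,e^{-\ell_j})]=2\,\mathbb E[\ell_j^2;\ell_j>0]\le2\,\mathbb E\ell_j^2$. The left side of (9) is therefore at most $800\,v_{rj}(0)\,\mathbb E\ell_j^2$.

Lemma 4.3 also gives $v_{rj}(t)\ge4\nu_tv_{rj}(0)$, and $4\nu_t=1-\tanh^2(t/2)$. Thus $\beta_{rj}\ge2(1-g_1)v_{rj}(0)$, where $g_1$ refers to channel $j$.

Hence (9) holds with $A=400\max_j\chi(W_j)$. Lemma 4.2 with $\alpha=1$, together with (6), completes the proof. ∎

### 4.4 Proof of Theorem 3.1(b)

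To obtain the leading coefficient $1$, we charge the first $T$ nats of each error directly, and apply Lemma 4.2 only to the excess. Put

$$\eta=\frac1{1+T},\qquad\lambda=\ln(2+T),\qquad f(l)=\ln(1+e^{-l-T})+\eta\,\sigma(-l),$$

and let $F_i=f(L_i)$. The function $f$ is decreasing, and it satisfies

$$f(l)\le2\ln(1+e^{-l}),\qquad|f'(l)|\le\min\{2\sigma(-l),f(l)\},\qquad f(l)\ge\eta/2\ \text{ for }l\le0 .$$

Since $\ln(1+e^{-l})-\ln(1+e^{-l-T})=\int_0^T\sigma(-l-s)\,ds$, equations (6) and (8) give

$$H(\mathbf U|\mathbf Y)\le(T+1)\sum_i\delta_i+\sum_i\mathbb EF_i. \tag{13}$$

Fix $i$, $j$ and all the LLRs other than $\ell_j$. Write $t=t_j$, $L=L_i(\cdot)$ and $F_\pm=f(L(\pm t))$. With all integrals taken over $[-t,t]$, let

$$D=\int|L'|\,ds,\qquad S=\int\sigma(-L)|L'|\,ds,\qquad Q=\int(1+e^s)\,\sigma(-L)L'^2\,ds .$$

Then $|F_--F_+|\le2S$ and $|\ln(F_-/F_+)|\le D\le2T$. By (11), $\min(1,D)\,S\le100Q$. We claim that

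$$\Phi(F_-,F_+)\le1000\,\lambda\min(1,t)\,Q. \tag{14}$$

*Case 1: $t\le1$.* By (12), $\Phi\le2SD\le400\,tQ$. This suffices because $\lambda\ge\ln2$.

In the remaining cases $t>1$, and so $\lambda>1$.

*Case 2: $L$ is nonincreasing.* Then $F_-\le F_+$, and the two bounds on $\Phi$ give $\Phi\le2S\min(1,D)\le200Q$.

*Case 3: $L$ is increasing.* Let $l_0=L(-t)$, and let $D_+$ be the length of $[l_0,L(t)]\cap[0,\infty)$. Treating the negative and positive parts of the range separately gives

$$\ln\frac{F_-}{F_+}\le\ln\Big(1+\frac{4D}\eta\Big)+D_+\le3\lambda+D_+,$$

where we used $1+8T(1+T)\le(2+T)^3$.

If $D_+\le1$, then $\ln(F_-/F_+)\le4\lambda\min(1,D)$, and so $\Phi\le800\lambda Q$.

If $D_+>1$, then $S\le100Q$. We also have $F_--F_+\le e^{-l_0-T}+\eta S$ and $\eta D_+\le2$. Hence

$$\Phi\le6\lambda S+\eta SD_++e^{-l_0-T}D_+\le800\lambda Q+e^{-l_0-T}D_+ .$$

Since $L'\le1$, we have $L(s)\le l_0+s+t$. On the subinterval of $[-t,t]$ where $L\ge0$, it follows that

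$$e^s\sigma(-L(s))\ge\tfrac12e^{s-L(s)}\ge\tfrac12e^{-l_0-T}.$$

Applying (11) on that subinterval with $\omega=1$ gives $e^{-l_0-T}D_+\le200Q$. This proves (14).

We now sum over $i$. Since $1+e^s=\sigma(s)/\nu_s$, Lemma 4.3 gives

$$\sum_{i\ge r}\mathbb EQ=\int_0^t\frac{2v_{rj}(s)}{\nu_s}\,ds\le\frac{t\,\beta_{rj}}{\nu_t}.$$

Comparison with $F_+$ gives $\mathbb E\operatorname{Ent}_j(F_i)\le\sigma(-t)\,\mathbb E\Phi(F_-,F_+)$, and $\sigma(-t)\le2\nu_t$. The left side of (9) is therefore at most $2000\lambda\min(t,t^2)\beta_{rj}$.

Finally, $\ln(1/B_j)=\ln\cosh(t/2)\ge\frac19\min(t,t^2)$, so (9) holds with $A=18000\lambda$. Lemma 4.2 with $\alpha=2$, together with (13), proves the theorem with $c_0=40000$. ∎

### 4.5 Proof of (5)

Take $F_i=\ln(1+e^{-L_i})$, and let $F_\pm$ be its values at $\ell_j=\pm T$. The two-point logarithmic Sobolev inequality [16, Theorem 5.2] states that

$$\operatorname{Ent}_j(F_i)\le\frac{T\nu_T}{\tanh(T/2)}\big(\sqrt{F_+}-\sqrt{F_-}\big)^2 .$$

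By the Cauchy–Schwarz inequality and the bound $\sigma(-l)\le\ln(1+e^{-l})$, the squared difference is at most $\frac T2\int_{-T}^T\sigma(-L_i)L_i'^2\,ds$. Lemma 4.3 gives

$$\sum_{i\ge r}\int_{-T}^TJ_{ij}(s)\,ds\le\int_0^T\frac{2\sigma(s)v_{rj}(s)}{\nu_s}\,ds\le\frac{\beta_{rj}}{\nu_T}\Big(\frac T2+\ln\cosh\frac T2\Big).$$

Lemma 4.2 with $\alpha=1$ now yields (5). ∎

## 5 Codes That Attain the Bound

The construction uses two component codes. The first is a fixed code whose rate exceeds capacity and whose errors are nearly as few as Corollary 2.1 permits. The second is a reliable LDPC code just below capacity. In this section the channel is admissible and $0<C<1$.

### 5.1 A code above capacity

*Lemma 5.1:* For every $\xi>0$, there is a linearly encoded code of some rate $R_2>C$ whose expected number of information-bit errors per channel use is at most $(1+\xi)(R_2-C)\ln2/\kappa$.

*Proof:* Choose a full-row-rank $k_0\times n_0$ matrix $G_0$ whose conditional entropy $H_0$ and expected number of errors $E_0$ have a ratio close to $\kappa$.

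Consider the channel that takes $x\in\mathbb F_2^{n_0}$, adds a uniformly chosen codeword $\mathbf UG_0$, and sends the sum over $W^{n_0}$. For uniform $x$, its mutual information in bits is

$$I(x,\mathbf U;\mathbf Y)-I(\mathbf U;\mathbf Y|x)=n_0C-k_0+\frac{H_0}{\ln2}.$$

Random cosets of binary linear codes approach this rate with vanishing block error probability [17, Section 6.2]. By symmetry, the coset shift can be removed.

Use such an outer code, and regard the vector $\mathbf U$ in each block as $k_0$ additional information bits. The receiver decodes the outer code first, and then each $\mathbf U$. The total rate approaches $C+H_0/(n_0\ln2)$, with at most $E_0/n_0+o(1)$ errors per channel use.

The combined encoder is injective once the outer block error probability is below $\frac12$. Otherwise, since $G_0$ has full row rank, each outer message would have the same output law as another one. ∎

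### 5.2 A sparse code below capacity

The next lemma is auxiliary. It is a first-moment calculation for Gallager's ensemble [3] under typical-set decoding [18].

*Lemma 5.2:* Fix $\xi>0$. For every sufficiently large integer $d$, there is a sequence of linear codes with parity checks of degree $d$, vanishing block error probability, and rate at least $1-\rho$, where

$$\rho=(1-C)\Big(1+\frac{(\psi+\xi)g_1^d}{\ln2}\Big).$$

*Proof:* For each $d$, quantize the output symmetrically, so finely that $C$, $g_1$ and $g_2$ change by at most $g_1^{2d}$. These changes can be absorbed into $\xi$, and the estimates below are uniform under them. We may therefore assume that $\tau=\tanh(\ell/2)$ takes finitely many values. Recall that $\mathbb E\tau^{2m-1}=\mathbb E\tau^{2m}=g_m$.

*The ensemble.* Let $d$ divide $n$. Take $M=\lfloor\rho n\rfloor$ checks from successive independent layers. Each layer is a random partition of the coordinates into $d$-sets, and the last layer may be incomplete. The number $l$ of complete layers is at least $\rho d-2$.

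A random permutation of a fixed sequence over a finite alphabet has the law of an i.i.d. sample from its type, conditioned on an event of probability $n^{-O(1)}$. We may thus bound nonnegative expectations over the ensemble by drawing all check entries independently, at the cost of a factor $n^{O(1)}$.

*Words of low weight.* Fix a word of weight $\omega n$. For every $x>0$, it satisfies a complete layer with probability at most

$$\frac{\big[\frac12((1+x)^d+(1-x)^d)\big]^{n/d}}{x^{\omega n}\binom n{\omega n}}\le e^{ndx^2/2}\Big(\frac\omega x\Big)^{\omega n}.$$

The choice $x=\sqrt{\omega/d}$ gives $(ed\omega)^{\omega n/2}$. The expected number of codewords of this weight is therefore at most $[e^2d\,(ed\omega)^{l/2-1}]^{\omega n}$. For large $d$, the sum of these bounds over $0<\omega\le1/(e^2d)$ tends to zero as $n\to\infty$.

For $1/(e^2d)\le\omega\le d^{-1/2}$, the i.i.d. comparison bounds the expected number by

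$$n^{O(1)}e^{nh(d^{-1/2})}\Big(\frac{1+e^{-2/e^2}}2\Big)^M,$$

which is exponentially small for large $d$. With probability tending to one, the minimum distance thus exceeds $nd^{-1/2}$.

*The decoder.* The transmitted codeword determines the i.i.d. sequence $\tau_j=\tanh(\ell_j/2)$. A candidate that differs from it by $z$ determines $\tau_j^z=(-1)^{z_j}\tau_j$. Call a sequence *typical* if it uses only values in the support of $\tau$ and its type is within $n^{-1/3}$ of the law of $\tau$. The decoder outputs any codeword whose sequence is typical.

For $0<\gamma<1$, put

$$e_\gamma=\mathbb E\ln(1-\gamma\tau_1\cdots\tau_d)=-\sum_{m\ge1}\frac{\gamma^m(\mathbb E\tau^m)^d}m .$$

We can fix $\gamma$ so that, for large $d$,

$$(1-2\gamma)g_1^d-e_\gamma\le(\psi+\xi/4)\,g_1^d. \tag{15}$$

For the BEC, take $\gamma=\frac12$. For any other channel, the left side is $\big(\frac12+\frac12(1-\gamma)^2\big)g_1^d+O_\gamma(g_2^d)$, and we take $\gamma$ close to $1$.

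Let $\mathcal E$ be the event

$$\sum_{\text{checks }a}\ln\Big(1-\gamma\prod_{j\in a}\tau_j\Big)\ge Me_\gamma-n^{2/3}.$$

Within each layer, the summands are bounded and i.i.d. Hence, with probability tending to one, $\mathcal E$ holds and the true sequence is typical.

*The union bound.* Fix a typical true sequence. Let $z$ have weight $\omega n$, let $\tau^z$ be typical, and put $\theta=1-2\omega$. The empirical means of $\tau$ and $\tau^z$ add up to $2g_1+o(1)$, and this sum is at most $2(1-\omega)$. Together with the distance bound, this leaves only $|\theta|\le1-2d^{-1/2}$ when $d$ is large.

Markov's inequality and the i.i.d. comparison give

$$\begin{aligned}
\Pr(z\text{ is a codeword},\ \mathcal E)&\le e^{-Me_\gamma+o(n)}\,\mathbb E\prod_a\frac{1+\prod_{j\in a}(-1)^{z_j}}2\Big(1-\gamma\prod_{j\in a}\tau_j\Big)\\
&\le\exp\big\{M(-\ln2-e_\gamma+\theta^d-2\gamma g_1^d)+o(n)\big\}.
\end{aligned}$$

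To count the words $z$, draw $z_j=1$ independently with probability $(1-\tau_j)/2$. Each $z$ with typical $\tau^z$ then has probability $e^{-n(1-C)\ln2+o(n)}$. By Hoeffding's inequality, the number of such words with a given $\theta$ is at most

$$\exp\big\{n\big[(1-C)\ln2-\tfrac12(\theta-g_1)^2\big]+o(n)\big\}.$$

By (15), for large $d$ the exponent of the union bound is at most

$$-\tfrac12(\theta-g_1)^2+\rho(\theta^d-g_1^d)-\tfrac12(1-C)\xi g_1^d. \tag{16}$$

Fix $b$ with $g_1<b<\sqrt{g_1}$.

- If $|\theta|\le b$, then $|\theta^d-g_1^d|\le db^{d-1}|\theta-g_1|$. The first two terms of (16) therefore add up to at most $\frac12d^2b^{2d-2}=o(g_1^d)$.
- If $b<|\theta|\le1-2d^{-1/2}$, they add up to at most $-\frac12(b-g_1)^2+e^{-2\sqrt d}$.

For large $d$, (16) is thus negative uniformly in $\theta$. The average block error probability vanishes, so a suitable sequence of codes exists. ∎

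### 5.3 Proof of Theorem 2.2

If the average right degree is at most $d$, Jensen's inequality gives $\Gamma(g_m)\ge g_m^d$. For large $d$, the function

$$R'\mapsto\frac{(R'-C)\ln2+(1-R')\Psi_d}{R'}$$

is increasing. Corollary 2.1 therefore gives the lower bound on $P^*(R,d)$. Dropping the degree term in that corollary gives the lower bound on $P^*(R)$.

For the upper bound, fix $\xi>0$ and a code from Lemma 5.1. Once $d$ exceeds its length, all its parity checks have degree at most $d$. Put

$$\varepsilon_d=\frac{(1-C)(\psi+\xi)g_1^d}{\ln2}.$$

Form a direct sum of copies of this code and of a code from Lemma 5.2, and delete any dependent checks. Give the first code a rational fraction $\phi$ of the channel uses, with $\phi$ slightly above

$$\frac{R-C+\varepsilon_d}{R_2-C}.$$

This ratio is eventually less than $1$, and the resulting rate is at least $R$. The errors of the second code can be made arbitrarily rare. Hence

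$$P^*(R,d)\le(1+\xi)\,\frac{(R-C)\ln2+(1-C)(\psi+\xi)g_1^d}{\kappa R}.$$

Since $\Psi_d\sim\psi g_1^d$ and $\xi$ is arbitrary, the first assertion follows. Letting $d\to\infty$ at fixed $R$ in the last bound gives the upper bound on $P^*(R)$. ∎
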